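\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\diag}{\operatorname{diag}}

\title{Robust aggregation multigrid preconditioners for finite volume discretization of the diffusion equation with arbitrary contrast and geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider cell-centered finite volume discretizations of the diffusion equation whose coefficient is an arbitrary positive scalar or diagonal tensor on each cell. We ask whether multigrid with piecewise constant prolongation and point Gauss--Seidel smoothing can be robust at linear cost.

In two dimensions it can. For every symmetric positive definite, diagonally dominant M-matrix of order $N$ with a planar graph, we construct aggregates from the matrix entries such that one fixed cycle with Galerkin coarse matrices costs $\mathcal O(N)$ operations and contracts the error by an absolute factor. The cycle is a W-cycle with over-correction $3/2$, except that every third level makes a single unscaled call. Without planarity the same result holds, at a cost linear in the number of nonzeros, if the coarse matrix is sparsified at regular intervals. The constants are absolute, but large.

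In three dimensions the sparsification cannot be omitted in general. For a laminate of two anisotropic materials with contrast $m$, every Galerkin aggregation hierarchy with a small coarsest level gives work $W$ and condition number $\kappa$ with $W\sqrt\kappa\ge cN\min\{m^{1/4},N^{1/6}\}$. This holds for a class of linear cycles containing ours and the standard V-, W- and Chebyshev AMLI cycles.
\end{abstract}

\section{Introduction}

The solution of a high-contrast diffusion problem is nearly constant on a highly diffusive island. This fact explains the small eigenvalues of the diagonally scaled matrix \cite{GH}, it suggests subdomain deflation \cite{Nic}, and it is the basis of the preconditioner of Aksoylu, Graham, Klie and Scheichl \cite{AGKS}. Aksoylu and Yeter \cite{AY} carried that preconditioner over to the 5-point cell-centered finite volume (FV) scheme. Their goal was an algebraic multigrid preconditioner that is robust in the contrast $m$ and the mesh size $h$ at once, motivated by porous media in which the coefficient has no structure. They proved robustness as $m\to\infty$ for a fixed mesh and fixed islands, and examined the dependence on $h$ numerically.

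In an unstructured medium there are no well-defined islands. The coefficient takes values on all scales, and its level sets can be long, thin and entangled. The purpose of this article is to decide whether piecewise constants still suffice. Applying deflation by piecewise constants recursively, with a point smoother on each level, gives \emph{plain aggregation multigrid}. So the question is whether this method can have a uniform convergence rate and linear cost for every coefficient.

Plain aggregation has a long history. On $2\times2$ aggregates it is a form of cell-centered multigrid \cite{Wes}, analyzed under a regularity assumption by Bramble, Ewing, Pasciak and Shen \cite{BEPS}; Wong \cite{Wong} recently showed that the corresponding V-cycle can diverge. Blaheta \cite{Bla} and Braess \cite{Bra} compensated for the high energy of step functions by over-correction. For diagonally dominant M-matrices, Napov and Notay \cite{NN} guarantee the convergence rate by testing the quality of each aggregate and using an AMLI cycle \cite{AV}. The coarsening ratio, and hence the cost, is then not guaranteed. Other estimates depend on the structure of the graph or the shape of the aggregates \cite{BCKZ,Brn}. The methods of Koutis, Miller and Tolliver \cite{KMT} and of Livne and Brandt \cite{LB} scale well in experiments, without a proof of optimality. The latter already combines a fractional cycle index with an energy correction. Proving linear complexity of multigrid for an algebraically defined class of such matrices is among the open problems collected in \cite{Simons}.

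Fast solvers of other kinds are known. Koutis and Miller \cite{KM} solve planar Laplacian systems with linear work, by graph preconditioners and partial elimination. For general graphs, see Spielman and Teng \cite{ST} and Jambulapati and Sidford \cite{JS}. Kyng et al.\ \cite{KLPSS} obtain preconditioners of linear size, and multigrid-like solvers, from sparsified Schur complements. Thus the existence of an optimal preconditioner is not what is new here. What is new, to our knowledge, is that plain aggregation provides one, with no elimination, interpolation weights, local eigenproblems or block smoothers.

We prove three results.
\begin{enumerate}
\item For every 5-point matrix, and more generally for every symmetric positive definite (SPD), diagonally dominant M-matrix with a planar graph, there are aggregates for which the Galerkin cycle \eqref{ourcycle} has linear cost and an absolute contraction bound (Theorem~\ref{th:planar}). They are computed deterministically in $\mathcal O(N\log N)$ operations, and in $\mathcal O(N)$ if the binary exponents of the weights have $\mathcal O(\log N)$ bits.
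\item The bounds for the cycle hold without planarity if every $s$-th coarse matrix is sparsified, where $s$ is an absolute constant (Theorem~\ref{th:general}). The setup then takes polynomial time.
\item For a 7-point matrix with two anisotropic phases, no Galerkin aggregation hierarchy with a small coarsest level is robust at linear cost, whichever cycle of the class in Section~\ref{sec:cycle} is used. The loss is a power of the contrast (Theorem~\ref{th:lower}).
\end{enumerate}

The main difficulty is a borderline exponent. A cycle that visits a coarse level $\nu$ times can compensate for an energy loss of order at most $\nu^2$. If that level is $t$ times smaller, linear cost requires $\nu<t$. The elementary bound for the loss on an aggregate of $t$ cells, boundary size times diameter, is $t^2$, which just fails. We construct aggregates with loss $\mathcal O(t)$ and coarsening ratio of order at least $t^{3/4}$, for a fixed $t$ and with no dependence on $N$ or the weights.

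The construction borrows from graph algorithms. It uses the low-stretch trees of Alon, Karp, Peleg and West \cite{AKPW}, the tree splitting of \cite{ST}, M\k{a}dry's rule \cite{Mad} of cutting a path at its least loaded edge, and Bor\r{u}vka's heaviest-neighbor contraction. We stop the growth of a tree when it reaches a fixed size, which removes the usual factors of $\log N$. A different way around these factors is given in \cite{JS}.

Section~\ref{sec:setting} describes the matrices and the cycle, and Section~\ref{sec:onelevel} analyzes one level. Section~\ref{sec:main} constructs the aggregates and proves robustness. Section~\ref{sec:lower} treats the three-dimensional obstruction, and Section~\ref{sec:impl} the setup cost and the limits of the results.

\section{The diffusion equation and the multigrid preconditioner}\label{sec:setting}

\subsection{The finite volume matrix}

Consider
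\[
-\nabla\cdot(\alpha\nabla u)=g\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\]
where $\Omega\subset\mathbb R^d$, $d=2,3$, consists of $N$ cells of a uniform Cartesian mesh. On each cell, $\alpha$ is a positive scalar or a positive diagonal tensor. After division by $h^{d-2}$, the FV scheme gives the face between cells $p$ and $q$ the weight $2\alpha_p\alpha_q/(\alpha_p+\alpha_q)$, and a boundary face of $p$ the weight $2\alpha_p$. Here $\alpha_p$ is the entry of $\alpha$ normal to the face.

We represent the boundary by a \emph{ground} vertex $o$, at which all vectors vanish. The matrix $K$ of the scheme then satisfies
\begin{equation}\label{energy}
u^TKu=a(u):=\sum_{e=pq\in E}w_e\,(u_p-u_q)^2,\qquad w_e>0,
\end{equation}
where $(V\cup\{o\},E)$ is a connected graph and $|V|=N$. Parallel edges are merged by adding their weights. We call any such weighted graph a \emph{network}, and $K$ a \emph{network matrix}. These are exactly the SPD matrices with nonpositive off-diagonal entries and nonnegative row sums. We call $K$ \emph{planar} if the graph induced on $V$ is planar. Every 5-point matrix is planar.

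Put $M=|E|$. Then $N\le M\le\nnz K\le3M$, and $M\le4N$ in the planar case. We write $\partial X$ for the set of edges with exactly one end in $X$, and $w(\partial X)$ for their total weight. We write $\|u\|_A^2=u^TAu$, and $\preceq$ for the order of quadratic forms. With $D=\diag K$, we have $K\preceq2D$.

An \emph{aggregation} is a partition of $V\cup\{o\}$. The class containing $o$ becomes the new ground, so its cells are left to the smoother. Every other class becomes a coarse unknown, and its indicator vector is a column of the prolongation $P$. The Galerkin matrix $P^TKP$ is the matrix of the contracted network. Its diagonal entry at an aggregate $X$ is $w(\partial X)$.

\subsection{The cycle}\label{sec:cycle}

A \emph{hierarchy} consists of network matrices $K_0=K,K_1,\dots,K_L$ and aggregation prolongations $P_0,\dots,P_{L-1}$ with
\[
K_{\ell+1}\succeq P_\ell^TK_\ell P_\ell .
\]
It is \emph{Galerkin} if equality holds on all levels. We allow $P_\ell=I$, and we allow the last level to have no unknowns.

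Let $D_\ell$ be the diagonal of $K_\ell$, and $T_\ell$ its lower triangular part including the diagonal, in any ordering of the unknowns. A cycle is specified by polynomials $\varphi_1,\dots,\varphi_L$ with $\varphi_\ell(0)=0$ and degrees $\gamma_\ell\ge1$. Its preconditioners are defined by $B_L=K_L^{-1}$ and
\begin{equation}\label{cycle}
\begin{split}
I-B_\ell K_\ell&=(I-T_\ell^{-T}K_\ell)(I-P_\ell C_{\ell+1}P_\ell^TK_\ell)(I-T_\ell^{-1}K_\ell),\\
C_\ell&=\varphi_\ell(B_\ell K_\ell)K_\ell^{-1}.
\end{split}
\end{equation}
This is a forward Gauss--Seidel sweep, a coarse correction with $\gamma_{\ell+1}$ recursive calls, and a backward sweep. Level $\ell$ is visited $\nu_\ell=\gamma_1\cdots\gamma_\ell$ times, with $\nu_0=1$. Apart from the coarsest solves, the cost of the cycle is proportional to its \emph{work}
\[
W=\sum_{\ell<L}\nu_\ell\nnz K_\ell .
\]

We call the cycle \emph{admissible} if there are numbers $\beta_0,\dots,\beta_L\in[1,2]$ with
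\[
\varphi_\ell([0,\beta_\ell])\subset[0,\beta_{\ell-1}],\qquad 1\le\ell\le L .
\]
The class contains the cycles $\varphi_\ell(x)=1-(1-x)^{\gamma_\ell}$ of any index, and the Chebyshev AMLI cycles normalized so that $0\le\varphi_\ell\le1$ on $[0,1]$. It also contains the W-cycle with any over-correction factor in $[1,2]$. Additional smoothing sweeps are obtained by repeating a level.

Our preconditioner uses
\begin{equation}\label{ourcycle}
\varphi_\ell(x)=
\begin{cases}
x,&3\mid\ell,\\[2pt]
\frac32\,x(2-x),&3\nmid\ell.
\end{cases}
\end{equation}
In the second case one performs two coarse iterations from a zero initial guess and multiplies the result by $3/2$. This cycle is admissible with $\beta_\ell=3/2$. Stabilizing only some of the levels goes back to Vassilevski \cite{Vas92}.

\subsection{A 1D example}

Take a long path with unit weights and merge neighbors in pairs three times. The number of unknowns drops by a factor $8$. Replacing a linear function by a step function on the resulting aggregates multiplies its energy by $8$. Over these three levels, \eqref{ourcycle} multiplies the number of visits by $4$. By Lemma~\ref{lem:level} below, it also divides the contribution of the coarser levels by $9$. The design rests on the inequalities $4<8<9$: the first controls the cost, and the second the convergence. We shall show that every network can be coarsened almost as favorably as the path.

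\section{Spectral analysis of one level of the cycle}\label{sec:onelevel}

Dropping the indices and using $T+T^T-K=D$, we can write \eqref{cycle} as
\begin{equation}\label{Bformula}
B=T^{-T}DT^{-1}+(I-T^{-T}K)\,PCP^T\,(I-KT^{-1}).
\end{equation}
The next lemma combines the standard variational bound for $B^{-1}$ (see \cite{Vas08}) with a partial fraction expansion.

\begin{lemma}\label{lem:level}
\begin{itemize}
\item[(i)] For an admissible cycle, $B_\ell$ is SPD, $\sigma(B_\ell K_\ell)\subset(0,\beta_\ell]$, and $0\preceq C_\ell\preceq\beta_{\ell-1}K_\ell^{-1}$.
\item[(ii)] For the cycle \eqref{ourcycle}, let $\eta_\ell=1$ if $3\mid\ell$ and $\eta_\ell=1/3$ otherwise. For all vectors $u$ on level $\ell$ and $v$ on level $\ell+1$,
\[
\|u\|_{B_\ell^{-1}}^2\le4\|u\|_{K_\ell}^2+2\|u-P_\ell v\|_{D_\ell}^2+\tfrac23\|v\|_{K_{\ell+1}}^2+\eta_{\ell+1}\|v\|_{B_{\ell+1}^{-1}}^2 .
\]
\end{itemize}
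\end{lemma}

\begin{proof}
(i) We argue from level $L$ upwards. The spectral inclusion on level $\ell+1$ gives
\[
0\preceq C_{\ell+1}\preceq\beta_\ell K_{\ell+1}^{-1}\preceq\beta_\ell(P_\ell^TK_\ell P_\ell)^{-1}.
\]
Thus the middle factor in \eqref{cycle} is $K_\ell$-self-adjoint with spectrum in $[1-\beta_\ell,1]$. The outer factors are mutually adjoint and have $K_\ell$-norm at most one. Since $1-\beta_\ell\le0$, the product also has its spectrum in $[1-\beta_\ell,1]$. Finally, $B_\ell$ is SPD by \eqref{Bformula}.

(ii) For $0<x\le3/2$,
\[
\frac1{\frac32x(2-x)}=\frac13\Big(\frac1x+\frac1{2-x}\Big)\le\frac1{3x}+\frac23 .
\]
Hence $C=C_{\ell+1}$ is SPD, and in both cases of \eqref{ourcycle}
\begin{equation}\label{Cinv}
C^{-1}\preceq\eta_{\ell+1}B_{\ell+1}^{-1}+\tfrac23K_{\ell+1}.
\end{equation}
Put $y=u-(I-T^{-T}K)Pv$. By \eqref{Bformula} and the Cauchy--Schwarz inequality, every vector $r$ satisfies
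\[
(r^Tu)^2\le r^TBr\,\big(\|T^Ty\|_{D^{-1}}^2+\|v\|_{C^{-1}}^2\big).
\]
The choice $r=B^{-1}u$ shows that the bracket is an upper bound for $\|u\|_{B^{-1}}^2$. Moreover,
\[
T^Ty=Ku+(T^T-K)(u-Pv).
\]
From $K\preceq2D$ we get $\|Ku\|_{D^{-1}}^2\le2\|u\|_K^2$. The matrix $T^T-K$ lies entrywise between $0$ and $D-K$, and $D^{-1/2}(D-K)D^{-1/2}$ has norm at most one. So the same is true of $D^{-1/2}(T^T-K)D^{-1/2}$. Therefore
\[
\|T^Ty\|_{D^{-1}}^2\le4\|u\|_K^2+2\|u-Pv\|_D^2,
\]
and \eqref{Cinv} completes the proof.
\end{proof}

\begin{remark}
The approximation error $\|u-P_\ell v\|_{D_\ell}$ enters additively. It may carry a large constant, which is why one smoothing sweep is enough. Only the growth of the energy is multiplied from level to level.
\end{remark}

\section{Construction of the aggregates from the matrix entries}\label{sec:main}

We fix a sufficiently large power of two $b$, independent of the matrix, and put
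\[
t=b^{12}=2^s .
\]
Then $3\mid s$. Besides the requirement in Lemma~\ref{lem:forest}, we need only
\begin{equation}\label{bchoice}
b\ge160,\qquad 63\,(8/9)^{s/3}\le1/2 .
\end{equation}
The hierarchy is built in \emph{stages} of $s$ levels. The next three lemmas describe one stage, starting from a network with $M\ge1$ edges.

\subsection{A forest that carries the couplings}

\begin{lemma}\label{lem:forest}
If $b$ exceeds an absolute constant, there are a spanning forest $F\subset E$, a vertex set $Z\ni o$ meeting every tree of $F$, and \emph{loads} $\mu_f\ge w_f$, $f\in F$, such that
\begin{gather}
|Z\setminus\{o\}|\le4M/b^9,\qquad \sum_{f\in F}\mu_f/w_f\le b^3M,\label{forestsize}\\
w(\partial X)\le\sum_{f\in F\cap\partial X}\mu_f\quad\text{for every vertex set $X$ disjoint from $Z$}.\label{dominate}
\end{gather}
\end{lemma}

\begin{proof}
Let $k=b^9$ and $R=\lceil16b\ln k\rceil$, and let $\theta$ be the least power of two with $\theta\ge6R+1$. The \emph{length} of an edge $e$ is $1/w_e$. Its \emph{class} is the integer $i(e)$ with $\theta^{i(e)-1}<1/w_e\le\theta^{i(e)}$.

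We maintain a partition of $V\cup\{o\}$ into rooted trees, called \emph{pieces}, starting from singletons. A piece is \emph{closed} if it has at least $k$ vertices, and \emph{open} otherwise. Closed pieces will keep their roots and will never be merged with one another.

An edge is \emph{settled} if its ends lie in the same piece or both lie in closed pieces. A settled edge stays settled. When an edge first becomes settled we give it a \emph{route}. If its ends lie in one piece, the route is the tree path between them. Otherwise it consists of the two tree paths from its ends to their roots.

We perform rounds $i=\min_e i(e),\dots,\max_e i(e)+8$. An edge is \emph{active} in round $i$ if it is unsettled at the start of the round and $0\le i-i(e)\le8$. Its \emph{charge} is then $b^{\,i-i(e)}$. Let $\Pi_i$ be the total charge. Let $H$ be the multigraph whose nodes are the pieces at the start of the round and whose edges are the active edges. Distances in $H$ count edges. A node is called closed as soon as it belongs to a closed piece. The round has three steps.

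\smallskip\noindent\textbf{Step 1.} Suppose that, in the subgraph induced by the open nodes, some ball of radius $R$ has at least $k$ nodes. Join the first $k$ nodes of a breadth-first search from its center along the search tree, and keep the root of the center. The new piece is closed. Repeat as long as possible.

\smallskip\noindent\textbf{Step 2.} For $0\le j<R$, consider the edges of $H$ joining nodes at distances $j$ and $j+1$ from the set of closed nodes. These edge sets are disjoint, so one of them has charge at most $\Pi_i/R$. For this $j$, attach all open nodes within distance $j$ to closed pieces along a breadth-first forest. If there is no closed node, do nothing.

\smallskip\noindent\textbf{Step 3.} Call the nodes that are still open \emph{remaining}. The degree of a node is the total charge of its edges in $H$, and the degree of a set is the sum over its nodes. Choose a remaining node of largest degree. Let $\mathcal B_j$ be the ball of radius $j$ about it in the subgraph of remaining nodes. Take the least $j$ for which the edges from $\mathcal B_j$ to the other remaining nodes have charge at most $\deg(\mathcal B_j)/(8b)$. Join $\mathcal B_j$ along a breadth-first tree, keep the root of the center, and remove $\mathcal B_j$ from the remaining nodes. Repeat until none remain.

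\smallskip
In Step 3 we always have $j<R$. Otherwise
\[
\deg(\mathcal B_R)>(1+1/(8b))^R\deg(\mathcal B_0)\ge k\deg(\mathcal B_0),
\]
whereas $\mathcal B_R$ has fewer than $k$ nodes by Step 1, each of degree at most $\deg(\mathcal B_0)$.

We claim that at the start of round $i$ the tree path from any vertex to its root has length at most $\theta^i$. This holds initially. At the end of the round, such a path crosses at most $2R$ active edges, each of length at most $\theta^i$. It spends length at most $2\theta^i$ in each old piece before the last, and at most $\theta^i$ in the last. Its length is therefore at most $(6R+1)\theta^i\le\theta^{i+1}$, which proves the claim.

An active edge that is still unsettled at the end of the round belongs to the set chosen in Step 2, or joins two different balls of Step 3. The total charge of these edges is at most
\begin{equation}\label{survive}
\frac{\Pi_i}R+\frac{2\Pi_i}{8b}\le\frac{\Pi_i}{2b}.
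\end{equation}
It follows that $\Pi_{i+1}\le\Pi_i/2+\#\{e:i(e)=i+1\}$, and so $\sum_i\Pi_i\le2M$.

Call $e$ \emph{exceptional} if it is unsettled at the end of round $i(e)+8$. Its charge in that round is $b^8$. By \eqref{survive}, there are at most $M/b^9$ exceptional edges.

Let $F$ be the final forest. Let $Z$ consist of $o$, the roots of the closed pieces, and the ends of the exceptional edges. Then
\[
|Z\setminus\{o\}|\le(N+1)/k+2M/k\le4M/b^9 .
\]
A final open piece either contains all vertices, or has an edge leaving it. Such an edge is never settled, and so is exceptional. Thus $Z$ meets every tree.

Define $\mu_f$ as $w_f$ plus the total weight of the nonexceptional edges whose routes contain $f$. Let $X$ be disjoint from $Z$, and let $e\in\partial X$. Then $e$ is not exceptional. Its route leads from its end in $X$ to its other end or to a vertex of $Z$, and so contains an edge of $F\cap\partial X$. This proves \eqref{dominate}.

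Finally, $\sum_f\mu_f/w_f$ equals $|F|$ plus the sum, over nonexceptional $e$, of $w_e$ times the length of its route. If $e$ becomes settled in round $i\le i(e)+8$, this product is at most $2\theta^{\,i-i(e)+2}$. For $i<i(e)$ that is at most $2\theta$. For $i\ge i(e)$ it is at most $2\theta^2(\theta/b)^8$ times the charge of $e$ in round $i$. Hence
\[
\sum_{f\in F}\mu_f/w_f\le\big(1+2\theta+4\theta^2(\theta/b)^8\big)M .
\]
Since $\theta=\mathcal O(b\log b)$, the bracket is $\mathcal O(b^2\log^{10}b)$. It is at most $b^3$ for large $b$.
\end{proof}

\subsection{Selection of the coarse unknowns}

We enlarge $Z$ to a set $Z'$ of \emph{terminals}. The terminals other than $o$ will be the unknowns at the end of the stage. A \emph{block} is the vertex set $U$ of a component of the forest obtained by deleting the terminals from $F$. Let $F(U)$ be the set of edges of $F$ with at least one end in $U$. These edge sets are disjoint for different blocks.

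\begin{lemma}\label{lem:blocks}
There is a set $Z'\supset Z$ with $|Z'\setminus\{o\}|\le20M/b^9$ such that every block $U$ is adjacent in $F$ to one or two terminals, and
\begin{equation}\label{blockbound}
|U|\le|F(U)|\le\sum_{f\in F(U)}\mu_f/w_f<t .
\end{equation}
\end{lemma}

\begin{proof}
Root each tree of $F$ at a vertex of $Z$, choosing $o$ for its own tree. Mark the vertices of $Z$ and both ends of each edge with $\mu_f/w_f\ge t/2$.

Next visit the vertices from the leaves upwards. At an unmarked vertex $p$, add up $\mu_f/w_f$ over the edges that can be reached downwards from $p$ without passing through a marked vertex. Mark $p$ if the sum is at least $t/2$. The edge sets that cause these marks are disjoint. By \eqref{forestsize}, the number of marked vertices other than $o$ is at most
\[
4M/b^9+4b^3M/t+2b^3M/t=10M/b^9 .
\]

Consider a component of unmarked vertices, with top vertex $p$. Its incident edges are the parent edge of $p$ and the edges counted at $p$. Each of these two contributions is less than $t/2$. This gives the last inequality in \eqref{blockbound}, which persists when more vertices are marked. The first inequality holds because every vertex of $U$ has a parent edge, and the second because $\mu_f\ge w_f$.

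Let $Z'$ be the closure of the marked set under lowest common ancestors. This adds at most as many vertices as there are marked nonroot vertices, which gives the stated count. A block is adjacent to the parent of its top vertex. If it were adjacent to two further terminals, their lowest common ancestor would lie in the block, which is impossible.
\end{proof}

\subsection{Approximation by piecewise constants}

The following lemma takes the place of the asymptotic constancy of the solution on an island. Intermediate levels are necessary here. A medium with many tiny islands has many small eigenvalues after diagonal scaling, and cannot be coarsened by a large factor in one step.

\begin{lemma}\label{lem:stage}
There are successively coarser partitions $\mathcal P_0,\dots,\mathcal P_s$ of $V\cup\{o\}$ into connected sets, where $\mathcal P_0$ consists of singletons and $\mathcal P_s$ has at most $20M/b^9$ classes other than that of $o$, with the following property. For every vector $u$ there are vectors $u^0=u,u^1,\dots,u^s$, with $u^i$ constant on the classes of $\mathcal P_i$ and zero at $o$, such that
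\begin{align}
\sum_{X\in\mathcal P_i}w(\partial X)\,\big(u^i|_X-u^{i+1}|_X\big)^2&\le2t^2a(u),\qquad0\le i<s,\label{approx}\\
a(u^s)&\le7t\,a(u).\label{stable}
\end{align}
\end{lemma}

\begin{proof}
If a block is adjacent to two terminals, call the path in $F$ between them its \emph{spine}. Delete from $F$ one edge of least load on each spine, and every edge that joins two terminals. Each tree of the resulting forest $F'$ contains exactly one terminal.

\smallskip\noindent\textbf{The partitions.} Call a class \emph{free} if it contains no terminal. Every free $X\in\mathcal P_i$ selects an edge $f_X$ of greatest load in $F'\cap\partial X$. We obtain $\mathcal P_{i+1}$ by merging along all selected edges. All classes are subtrees of $F'$, and each free class lies in one block.

A free class of $\mathcal P_{i+1}$ is a union of at least two free classes of $\mathcal P_i$. So free classes of $\mathcal P_i$ have at least $2^i$ vertices. Since blocks have fewer than $t=2^s$ vertices, $\mathcal P_s$ has no free class. It consists of the trees of $F'$, and Lemma~\ref{lem:blocks} bounds their number.

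\smallskip\noindent\textbf{Representatives.} Let $Y\in\mathcal P_{i+1}$. The classes of $\mathcal P_i$ inside $Y$, joined by their selected edges, form a tree. If $Y$ contains a terminal, exactly one of these classes made no selection, and no edge was selected twice. We call that class the \emph{leader}. If $Y$ is free, exactly one edge was selected twice, and we take either class that selected it as the leader.

In both cases, following the selections from any class in $Y$ leads to the leader. The loads of the edges followed are nondecreasing, because each free class could have selected the edge by which it was entered.

Define $z(\{p\})=p$ on $\mathcal P_0$, and let $z(Y)$ be the representative of the leader of $Y$. A class that contains a terminal is then represented by that terminal. Put $u^i|_X=u_{z(X)}$ for $X\in\mathcal P_i$.

We prove the following two statements together, by induction on $i$.
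\begin{itemize}
\item[(A$_i$)] If $X\in\mathcal P_i$ and $f\in F'\cap\partial X$, all edges on the tree path from $f$ to $z(X)$ have load at least $\mu_f$.
\item[(B$_i$)] If $X\in\mathcal P_i$ is free and $X\subset Y\in\mathcal P_{i+1}$, all edges on the tree path from $z(X)$ to $z(Y)$ have load at least $\mu_{f_X}$.
\end{itemize}
Statement (A$_0$) is trivial. To get (B$_i$), follow the selections from $X$ to the leader. Apply (A$_i$) on both sides of each selected edge, and use that the loads of these edges are nondecreasing. To get (A$_{i+1}$), let $f$ leave $Y$ from the class $X\in\mathcal P_i$. If $X$ is the leader, use (A$_i$). Otherwise $X$ is free and $\mu_f\le\mu_{f_X}$, so (A$_i$) and (B$_i$) apply.

\smallskip\noindent\textbf{Proof of \eqref{approx}.} Let $a_U(u)$ be the part of the sum \eqref{energy} over $F(U)$, so that $\sum_Ua_U(u)\le a(u)$. If a path $\pi\subset F(U)$ joins $p$ to $q$, the Cauchy--Schwarz inequality gives
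\begin{equation}\label{pathCS}
(u_p-u_q)^2\le a_U(u)\sum_{f\in\pi}1/w_f .
\end{equation}

Only free classes contribute to \eqref{approx}. Let $X\subset U$ be one, with $X\subset Y\in\mathcal P_{i+1}$. If the deleted spine edge of $U$ leaves $X$, then a second spine edge leaves $X$, since $X$ contains neither end of the spine. That edge lies in $F'$ and has at least the same load. Thus all edges of $F\cap\partial X$ have load at most $\mu_{f_X}$, and \eqref{dominate} gives
\[
w(\partial X)\le|F\cap\partial X|\,\mu_{f_X}.
\]
The path from $z(X)$ to $z(Y)$ has no terminal in its interior, so it lies in $F(U)$. By (B$_i$) and \eqref{blockbound}, its length is at most $t/\mu_{f_X}$. By \eqref{pathCS}, the contribution of $X$ is at most $t\,|F\cap\partial X|\,a_U(u)$. The numbers $|F\cap\partial X|$ for the free classes in $U$ add up to at most $2|F(U)|<2t$. Summing over the blocks proves \eqref{approx}.

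\smallskip\noindent\textbf{Proof of \eqref{stable}.} Let $z_p$ be the terminal in the tree of $F'$ that contains $p$. Let $c_p$ be the total weight of the edges at $p$ that leave this tree. Only such edges contribute to $a(u^s)$, and therefore
\begin{equation}\label{threeterm}
a(u^s)\le3a(u)+3\sum_pc_p\,(u_p-u_{z_p})^2 .
\end{equation}

Fix a block $U$. For $f\in F'\cap F(U)$, let $X_f\subset U$ be the set of vertices that $f$ separates from their terminal in $F'$. The only edges of $F$ that can leave $X_f$ are $f$ and the deleted spine edge of $U$. If the latter leaves $X_f$, then $f$ lies on the spine, so the deleted edge has load at most $\mu_f$. By \eqref{dominate},
\[
\sum_{p\in X_f}c_p\le w(\partial X_f)\le2\mu_f .
\]
Apply \eqref{pathCS} to the paths from $p$ to $z_p$, and exchange the order of summation:
\[
\sum_{p\in U}c_p(u_p-u_{z_p})^2\le a_U(u)\sum_{f\in F'\cap F(U)}\frac1{w_f}\sum_{p\in X_f}c_p\le2t\,a_U(u).
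\]
Terminals contribute nothing to the sum in \eqref{threeterm}. Hence $a(u^s)\le(3+6t)a(u)\le7t\,a(u)$.
\end{proof}

\subsection{Robustness of the preconditioner}

Put $\kappa_*=92s^3t^2$ and $C_*=6sb^8$. Both are absolute constants.

\begin{theorem}\label{th:planar}
Every planar network matrix $K$ has a Galerkin hierarchy, with connected aggregates and no unknowns on the last level, for which the cycle \eqref{ourcycle} satisfies
\begin{equation}\label{mainbounds}
\sigma(B_0K)\subset[1/\kappa_*,\,3/2],\qquad\|I-B_0K\|_K\le1-1/\kappa_*,\qquad W\le C_*\nnz K .
\end{equation}
In particular, for the 5-point FV scheme the contraction number and the cost per unknown are bounded independently of the mesh size, the domain, and the values and geometry of the coefficient.
\end{theorem}

\begin{theorem}\label{th:general}
Every network matrix $K$, in particular every 7-point FV matrix, has a hierarchy with no unknowns on the last level for which the cycle \eqref{ourcycle} satisfies \eqref{mainbounds}. Let $G_\ell=P_{\ell-1}^TK_{\ell-1}P_{\ell-1}$. In this hierarchy $K_\ell=G_\ell$ if $s\nmid\ell$. If $s\mid\ell$, the network of $K_\ell$ is a reweighted subgraph of that of $G_\ell$, and $G_\ell\preceq K_\ell\preceq9G_\ell$.
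\end{theorem}

For Theorem~\ref{th:general} we use the theorem of Batson, Spielman and Srivastava \cite[Theorem~1.1]{BSS}, with their parameter $d=4$. It states that a weighted graph on $n$ vertices with Laplacian $A$ has a reweighted subgraph with at most $4(n-1)$ edges whose Laplacian $\tilde A$ satisfies $A\preceq\tilde A\preceq9A$. The subgraph can be computed deterministically in polynomial time.

\begin{proof}[Proof of Theorems~\ref{th:planar} and \ref{th:general}]
Stage $j$ starts from $K_{js}$, whose network has $N_j$ unknowns and $M_j$ edges. Lemma~\ref{lem:stage} provides the next $s$ prolongations, and we form the Galerkin matrices. If the last of these networks has more than $4N_{j+1}$ edges, we replace it by its sparsifier.

In the planar case this replacement never occurs. The aggregates other than the ground class are connected and do not contain $o$. So each coarse graph, without its ground, is a minor of a planar graph.

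In both cases,
\begin{equation}\label{shrink}
M_{j+1}\le4N_{j+1}\le80M_j/b^9 .
\end{equation}
We stop at the first $j$ with $N_j=0$.

\smallskip\noindent\textbf{Work.} Each stage multiplies the number of visits by $2^{2s/3}=b^8$. The matrices on levels $js,\dots,js+s-1$ have at most $3M_j$ nonzeros each. By \eqref{shrink} and \eqref{bchoice},
\[
W\le\sum_{j\ge0}3s\,b^{8(j+1)}M_j\le3sb^8M_0\sum_{j\ge0}(80/b)^j\le C_*\nnz K .
\]

\smallskip\noindent\textbf{Convergence.} Let $\kappa_j$ be the least constant with $B_{js}^{-1}\preceq\kappa_jK_{js}$, and put $\kappa_j=0$ on the empty last level. Take $u$ on level $js$ with $\|u\|_{K_{js}}=1$. Regard the vector $u^i$ of Lemma~\ref{lem:stage} as a vector on level $js+i$. Then \eqref{approx} reads
\[
\|u^i-P_{js+i}u^{i+1}\|_{D_{js+i}}^2\le2t^2 .
\]
The levels inside the stage are Galerkin, and $K_\ell\preceq2D_\ell$. The triangle inequality therefore gives $\|u^i\|_{K_{js+i}}\le1+2ti\le3st$ for $i<s$. On the last level of the stage, \eqref{stable} and the possible sparsification give
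\[
\|u^s\|_{K_{js+s}}^2\le63t\le9s^2t^2 .
\]

Apply Lemma~\ref{lem:level}(ii) to the pairs $(u^i,u^{i+1})$ for $i=0,\dots,s-1$. Each time, the first three terms add up to at most $(36+4+6)s^2t^2$. The factors $\eta_\ell$ are at most one, and their product over the stage is $9^{-s/3}$. Since $t=8^{s/3}$, we obtain from \eqref{bchoice}
\[
\kappa_j\le46s^3t^2+63\,(8/9)^{s/3}\kappa_{j+1}\le46s^3t^2+\tfrac12\kappa_{j+1}.
\]
Thus $\kappa_0\le\kappa_*$. Lemma~\ref{lem:level}(i) gives the upper spectral bound $3/2$, and the contraction bound follows.
\end{proof}

\begin{remark}
Planarity was used only to bound the number of edges of a minor. Suppose that every minor of the graph on $V$ has at most $c$ edges per vertex. Then \eqref{shrink} holds without sparsification, with $c+1$ in place of $4$. After enlarging $b$, Theorem~\ref{th:planar} holds with constants depending only on $c$. This covers meshes on a surface of bounded genus, and hence periodic boundary conditions in two dimensions when the matrix is nonsingular.
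\end{remark}

\section{An obstruction to Galerkin aggregation in three dimensions}\label{sec:lower}

Divide the unit cube into $N=n^3$ cells, where $4\mid n$, and let $m\ge1$. Put
\[
\alpha=\begin{cases}\diag(m,1,1)&\text{in the odd horizontal layers of cells},\\ \diag(1,m,1)&\text{in the even ones}.\end{cases}
\]
Let $K(m)$ be the 7-point matrix of this cross-ply laminate. A \emph{fiber} is a line of $n$ cells in the strong direction of its layer. Edges along a fiber have weight $m$, and its two end faces have weight $2m$. All other faces have weight $1$ or $2$.

Every fiber touches all fibers of the adjacent layers. Coarsening along the fibers therefore reduces the number of unknowns but leaves order $N$ nonzeros. We show that no other choice of aggregates avoids the resulting cost. The way in which the effects of the individual sweeps are added up is modeled on the hybrid argument of Bennett et al.\ \cite{BBBV} for quantum search.

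\begin{theorem}\label{th:lower}
Take any Galerkin hierarchy for $K(m)$ with fewer than $n^2/2$ unknowns on its last level. The aggregates need not be connected. For every admissible cycle,
\[
W\,\kappa\big(B_0K(m)\big)^{1/2}\ \ge\ \frac N{144}\,\min\{m^{1/4},N^{1/6}\},
\]
where $\kappa$ is the ratio of the extreme eigenvalues.
\end{theorem}

\begin{proof}
Call a cell \emph{central} if both of its horizontal indices lie in $(n/4,3n/4]$. Regard the aggregates of every level as sets of cells. Call a level \emph{faithful} if no central cell lies in its ground class, and no aggregate contains central cells of two different fibers.

Level $0$ is faithful. There are $n^2/2$ fibers with central cells, so the last level is not. Let $\ell_*$ be the first level that is not faithful.

\smallskip\noindent\textbf{Faithful levels are expensive.} There are $(n-1)n^2/4$ horizontal faces between central cells. Each is determined by the two fibers that meet in it. On a faithful level, different faces of this kind therefore couple different pairs of aggregates. Off-diagonal contributions do not cancel, so $\nnz K_\ell\ge(n-1)n^2/2\ge N/4$. Hence
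\begin{equation}\label{visits}
\Sigma:=\sum_{\ell<\ell_*}\nu_\ell\le4W/N .
\end{equation}

\smallskip\noindent\textbf{A residual that level $\ell_*$ does not see.} If a central cell $p$ lies in the ground class on level $\ell_*$, let $r=e_p$. Otherwise some aggregate contains central cells $p,q$ of different fibers, and we let $r=e_p-e_q$. Put $r_0=r$ and $r_{\ell+1}=P_\ell^Tr_\ell$. Then $r_{\ell_*}=0$.

Each $r_\ell$ has at most two nonzero entries, and they equal $\pm1$. Every diagonal entry of $K_\ell$ is at least $2m$, because an aggregate meets a fiber and both ends of that fiber are grounded. Thus
\begin{equation}\label{smallres}
\|r_\ell\|_{D_\ell^{-1}}\le m^{-1/2}.
\end{equation}

Let $\delta=\lfloor\min\{n/4,\sqrt m\}\rfloor$, so that $\delta\ge\frac14\min\{n,\sqrt m\}$. Let $\psi$ equal $\max\{0,1-j/\delta\}$ on the cells at distance $j$ from $p$ along its fiber, and vanish on all other fibers. Then $r^T\psi=1$ and $a(\psi)\le2m/\delta+8\delta\le10m/\delta$. Therefore
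\begin{equation}\label{largeerr}
r^TK(m)^{-1}r\ge\frac{(r^T\psi)^2}{a(\psi)}\ge\frac{\min\{n,\sqrt m\}}{40m}.
\end{equation}

\smallskip\noindent\textbf{The response of the cycle.} Let $\tau_\ell=\|r_\ell\|_{B_\ell}$. Fix $\ell<\ell_*$, drop the indices, and put $y=T^{-1}r_\ell$. Since $T+T^T=D+K$, \eqref{smallres} gives
\[
\|y\|_D^2+\|y\|_K^2=2y^Tr_\ell\le2m^{-1/2}\|y\|_D .
\]
So $\|y\|_D\le2m^{-1/2}$ and $\|y\|_K\le m^{-1/2}$. By \eqref{Bformula},
\[
\tau_\ell^2=\|y\|_D^2+\|r_{\ell+1}-P^TKy\|_{C_{\ell+1}}^2 .
\]
Lemma~\ref{lem:level}(i) gives $C_{\ell+1}\preceq2(P^TKP)^{-1}$, and hence $\|P^TKy\|_{C_{\ell+1}}\le\sqrt2\,\|y\|_K$. It follows that
\[
\tau_\ell\le4m^{-1/2}+\|r_{\ell+1}\|_{C_{\ell+1}} .
\]

The polynomial $\varphi_{\ell+1}$ maps $[0,\beta_{\ell+1}]$ into $[0,\beta_\ell]$. By Markov's inequality for polynomials, its derivative on this interval is at most $\gamma_{\ell+1}^2\beta_\ell/\beta_{\ell+1}$ in absolute value. As $\varphi_{\ell+1}(0)=0$, we get $C_{\ell+1}\preceq\gamma_{\ell+1}^2(\beta_\ell/\beta_{\ell+1})B_{\ell+1}$. Using $\beta_\ell\ge1$, we arrive at
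\[
\frac{\tau_\ell}{\sqrt{\beta_\ell}}\le4m^{-1/2}+\gamma_{\ell+1}\frac{\tau_{\ell+1}}{\sqrt{\beta_{\ell+1}}}.
\]
Since $\tau_{\ell_*}=0$ and $\beta_0\le2$, this yields $\tau_0^2\le32\Sigma^2/m$. With \eqref{visits} and \eqref{largeerr},
\[
\lambda_{\min}\big(B_0K(m)\big)\le\frac{r^TB_0r}{r^TK(m)^{-1}r}\le\frac{20480\,(W/N)^2}{\min\{n,\sqrt m\}} .
\]
The forward sweep $I-T_0^{-1}K(m)$ annihilates the first coordinate vector, so $1$ is an eigenvalue of $B_0K(m)$. Thus $\kappa\ge1/\lambda_{\min}$, and the result follows from $20480<144^2$.
\end{proof}

\begin{remark}
For $m\ge n^2$, an admissible Galerkin aggregation cycle with bounded condition number needs work of order at least $N^{7/6}$. One with linear work has condition number of order at least $N^{1/3}$. By Theorem~\ref{th:general}, both losses disappear when the coarse matrices may be sparsified. So the obstruction comes from the Galerkin product, and piecewise constant prolongation remains adequate in three dimensions.
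\end{remark}

\section{Implementation aspects and scope}\label{sec:impl}

We count an arithmetic operation, a comparison, and the extraction of a binary exponent as one operation each.

\begin{proposition}
The hierarchy of Theorem~\ref{th:planar} can be computed deterministically in $\mathcal O(N\log N)$ operations. If the binary exponents of the weights have $\mathcal O(\log N)$ bits, then $\mathcal O(N)$ operations suffice. The hierarchy of Theorem~\ref{th:general} can be computed deterministically in polynomially many operations.
\end{proposition}

\begin{proof}
We show that a stage with $M$ edges costs $\mathcal O(M)$, apart from sparsification and from sorting the edges by class. Recall that $k$, $R$ and $s$ are constants.

In Lemma~\ref{lem:forest}, each edge is examined in nine rounds. Rounds with no such edge are skipped, and isolated nodes of $H$ are ignored. Each vertex stores the label of its piece. Only open pieces are relabeled, and they have fewer than $k$ vertices.

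In Step 1 we merge parallel edges and remove closed nodes from the adjacency lists. A search stopped at $k$ nodes then costs $\mathcal O(k^2)$. A center that fails the test cannot pass it later in the round, so each is tested once. Step 2 is one breadth-first search. In Step 3 the degrees are integers bounded by $k$ times the number of active edges, so they can be bucket sorted, and each ball is removed once it has been explored. A round thus takes time linear in the number of edges examined.

The loads are sums of weights over tree paths with known endpoints. They are obtained in linear time from subtree sums and lowest common ancestors \cite{HT}. Lemma~\ref{lem:blocks}, the $s$ merging steps of Lemma~\ref{lem:stage}, and the Galerkin products take $\mathcal O(M)$ operations.

By \eqref{shrink} these costs form a geometric series. Sorting by comparisons adds $\mathcal O(N\log N)$ in the planar case. There the coarse weights are sums of fine weights, so their exponents have $\mathcal O(\log N)$ bits if those of the fine weights do. Radix sort with base about $\sqrt N$ then costs $\mathcal O(M_j+\sqrt N)$ in each of the $\mathcal O(\log N)$ stages, which is $\mathcal O(N)$ in total. In the nonplanar case each stage adds at most one call to the algorithm of \cite{BSS}.
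\end{proof}

One aim of \cite{AY} was a preconditioner that serves FV and finite element discretizations alike. The present one does. For linear elements on a shape-regular simplicial mesh, with a scalar coefficient constant on each element $\tau$, the energy $\int_\tau\alpha|\nabla u|^2$ is equivalent to $\alpha_\tau h_\tau^{d-2}\sum_{pq\subset\tau}(u_p-u_q)^2$; compare \cite{BHV}. Summing over the elements gives a network matrix, which is planar when $d=2$. Its preconditioner $B_0$ gives the finite element matrix a condition number bounded in terms of the shape regularity alone.

The results have three limitations. First, the constants $\kappa_*$ and $C_*$ are far too large to predict iteration counts, and we make no claim about the practical speed of this particular aggregation. Second, Theorem~\ref{th:lower} uses a tensor coefficient. For scalar coefficients in three dimensions, Theorem~\ref{th:general} applies, but we do not know whether the sparsification is needed. Third, the lower bound does not cover nonlinear K-cycles, V-cycles with a fixed over-correction on every level, or line and block smoothers.

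\end{document}
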